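# Optimal Rank Testing for High-Dimensional Matrix-Valued Data without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the mean of $n$ independent high-dimensional random matrices has rank at most $K$. Cui, Li, Li and Xue (2024) obtained the local power of an oracle test, provided that sparse and accurate estimators of the singular vectors are available. We propose a statistic that estimates no singular vector. It uses the roots of a polynomial whose coefficients are U-statistics. We find its asymptotic power function uniformly over all mean matrices, under a fourth moment condition and with an unknown noise covariance $\Sigma$ that need not be a Kronecker product. The test keeps its asymptotic level over the whole null hypothesis. It has the oracle limit distribution as soon as the $K$-th singular value satisfies $n\sigma_K^2\ge\sqrt{\operatorname{tr}(\Sigma^2)}$. For Gaussian noise whose two Kronecker factors have diverging effective ranks, this power is maximin and the threshold is exact: below it, no valid test guarantees the oracle power, even if $\Sigma$ is known.

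## 1 Introduction

Video frames, sensor arrays and multi-tissue expression profiles are all recorded as matrices, often with many more entries than replicates. The rank of the mean matrix counts the patterns that the replicates share, and one would like to test it without knowing the noise distribution.

For a high-dimensional mean vector, Bai and Saranadasa (1996) and Chen and Qin (2010) developed tests based on an unbiased estimator of its squared norm. For a matrix of fixed size, rank tests were given by Cragg and Donald (1997) and Robin and Smith (2000). Chen and Fang (2019) stressed that such tests should remain valid when the true rank is smaller than the hypothesized one.

Cui, Li, Li and Xue (2024) joined these two lines of work. They subtract estimates of the $K$ leading squared singular values from the Chen–Qin statistic. Their main result, Theorem 5, gives a normal limit under the null and under local alternatives. It requires sparse estimators of the singular vectors that converge at a prescribed rate.

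Related work treats one or two noisy matrices. Ding and Yang (2022) test the number of signals at the spectral edge, and Jung, Chung and Lee (2023) detect weak signals by linear spectral statistics. Zhang and Mondelli (2024) find the recovery threshold for a random rank-one signal under Kronecker noise. Chen, Cheng and Fan (2021) and Bao et al. (2025, 2026) estimate signal strengths by eigenvalues of asymmetric matrices. For a sample mean with white noise, the splitting estimator of Bao et al. (2026) needs $n\sigma_k^2>2\sqrt{\operatorname{tr}(\Sigma^2)}$. To our knowledge, no earlier result gives the local power of a high-dimensional rank test when the leading singular values are arbitrary and the noise is dependent with unknown covariance.

We give such a result. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the mean, padded with zeros, and put
$$
b_n=\frac{\sqrt{\operatorname{tr}(\Sigma^2)}}{n},\qquad \theta_k=\frac{\sigma_k^2}{b_n},\qquad \delta_n=\frac1{\sqrt2}\sum_{k>K}\theta_k,\qquad \Delta_n=\frac1{\sqrt2}\sum_{k\le K}(1-\theta_k)_+ .\tag{1.1}
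$$
Our test rejects with probability $\Phi(\delta_n-\Delta_n-z_\alpha)+o(1)$, uniformly over all mean matrices. No sparsity, eigengap, bound on $\sigma_1$ or bound on the true rank is needed. The oracle power $\Phi(\delta_n-z_\alpha)$ is attained when $\theta_K\ge1$. A lower bound shows that the constant 1 cannot be reduced, and that no valid test has a power curve of this form with a shift smaller than $\Delta_n$.

Several ingredients come from earlier work. Unbiased estimators of spectral polynomials are used by Kong and Valiant (2017), Thépaut and Verzelen (2021) and, for sums of minors, Mei, Wang and Yao (2026). Locating eigenvalues through a zero-free limit of the reversed characteristic polynomial is the method of Bordenave, Chafaï and García-Zelada (2022), which Han (2024) applied to outliers. Grassmann variables are a standard route to moments of characteristic polynomials; see Forrester (2025). Our technical contributions are a dimension-free bound and a factorization for the U-statistic polynomial, both uniform in the leading singular values.

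Section 2 gives the background and notation. Section 3 presents the lower bound, the statistic and its properties. Section 4 concludes, and the appendix contains the proofs.

## 2 Preliminaries

### 2.1 Background

We observe independent and identically distributed $q\times p$ matrices
$$
\mathcal X_i=\Pi^0+\mathcal E_i,\qquad E\mathcal E_i=0,\qquad \operatorname{Cov}(\operatorname{vec}\mathcal E_i)=\Sigma\ne0,\qquad i=1,\dots,n.
$$
The dimensions, the mean and the noise law may depend on $n$, and $n\to\infty$. For fixed $K\geq1$, let $\Theta_K$ be the set of matrices of rank at most $K$. We test
$$
H_0:\Pi^0\in\Theta_K\quad\text{versus}\quad H_1:\Pi^0\notin\Theta_K .
$$
Let the columns of $U^0$ and $V^0$ be $K$ leading pairs of singular vectors of $\Pi^0$. The oracle statistic of Cui et al. (2024) is
$$
G_n=\frac1{\sqrt2\,b_n}\Big\{U_n-\frac{\sum_{i\ne j}\langle U^{0\top}\mathcal X_iV^0,U^{0\top}\mathcal X_jV^0\rangle}{n(n-1)}\Big\},\qquad U_n=\frac{\sum_{i\ne j}\langle\mathcal X_i,\mathcal X_j\rangle}{n(n-1)} .
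$$
Their plug-in statistic $\hat G_n$ replaces $U^0,V^0,b_n$ by estimators. We restate their result for comparison only.

**Theorem 1** (Theorem 5 of Cui et al., 2024). *Let $\mathcal E_i=A\mathcal Z_iB$, where $\mathcal Z_i$ has independent, standardized, uniformly sub-Gaussian entries with a common fourth moment. Let $p,q\to\infty$, $pq=O(n^4)$ and $\|\Sigma\|_2^2=o(\operatorname{tr}(\Sigma^2))$. Suppose that, with probability tending to one, the row supports of $\hat U,\hat V$ have size $o(n)$ and contain the nonzero rows and columns of $\Pi^0$, respectively. Suppose also that $\|\hat U\hat U^\top-U^0U^{0\top}\|_F$ and $\|\hat V\hat V^\top-V^0V^{0\top}\|_F$ are $o_P(b_n)$. Then $\hat G_n\overset d\to N(0,1)$ under $H_0$, and $\hat G_n\overset d\to N(\delta,1)$ if $\delta_n\to\delta$.*

They verify the conditions on $\hat U,\hat V$ for means with $k$ nonzero rows, $l$ nonzero columns and leading singular values of constant order, when $(k+l)n=o(\operatorname{tr}(\Sigma^2))$.

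### 2.2 Notations

We write $\langle C,D\rangle=\operatorname{tr}(CD^\top)$, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The symbol $\top$ never includes complex conjugation, while $*$ does. Let $(n)_r=n(n-1)\cdots(n-r+1)$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

A homogeneous polynomial $g$ of degree $r$ on $\mathbb R^{q\times p}$ has a unique symmetric multilinear form $\tilde g$ with $\tilde g(X,\dots,X)=g(X)$. The U-statistic
$$
\hat g(\mathcal X)=\frac1{(n)_r}\sum_{i_1,\dots,i_r\ \text{distinct}}\tilde g(\mathcal X_{i_1},\dots,\mathcal X_{i_r})
$$
is unbiased for $g(\Pi^0)$. We extend $g\mapsto\hat g$ linearly, and write $\hat g(\mathcal E)$ for the same statistic computed from the noise.

## 3 Methodology

Section 3.1 shows what cannot be achieved without structural assumptions. Section 3.2 constructs estimators of the singular values, and Section 3.3 gives the test and the main theorem. Section 3.4 contains two extensions.

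### 3.1 Limits of Rank Testing without Sparsity

Fix $t=(t_1,\dots,t_K)$ with $t_1\ge\dots\ge t_K\ge0$, and let $\Delta(t)=2^{-1/2}\sum_k(1-t_k)_+$. A sequence of means has *type* $(t,\delta)$ if $\theta_k\to t_k$ for $k\le K$ and $\delta_n\to\delta$.

**Theorem 2.** *Let the noise be Gaussian with $\Sigma=\Sigma_1\otimes\Sigma_2$, where $\|\Sigma_j\|_2=o(\|\Sigma_j\|_F)$ for $j=1,2$. Let $\phi_n$ be tests, possibly depending on $\Sigma$, with $\limsup_n\sup_{\Pi^0\in\Theta_K}E\phi_n\le\alpha$. Fix $\delta>0$.*

*(i) Along some sequence of type $(t,\delta)$, $\limsup_nE\phi_n\le\Phi(\delta-z_\alpha)$, with strict inequality if $t_K<1$.*

*(ii) Suppose that, for both $\delta'=0$ and $\delta'=\delta$, $E\phi_n\to\Phi(\delta'-d-z_\alpha)$ along every sequence of type $(t,\delta')$. Then $d\ge\Delta(t)$.*

Thus no statistic satisfies the conclusion of Theorem 1 for all means. The obstruction is that values of $\theta_k$ below 1 generate contiguous laws, as in Onatski, Moreira and Hallin (2013), while still moving the mean of $U_n$.

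### 3.2 The Characteristic Polynomial Estimator

Let $e_m(X)$ be the sum of the squares of the $m\times m$ minors of $X$, with $e_0=1$. By the Cauchy–Binet formula,
$$
D(z;X):=\det(I_p-zX^\top X)=\sum_{m\ge0}(-z)^me_m(X),\qquad D(z;\Pi^0)=\prod_k(1-z\sigma_k^2).
$$
Choose any integers $L=L_n$ with $L\to\infty$ and $L=o(n)$. We estimate the first $L$ coefficients without bias and factor the result:
$$
\hat D(z)=\sum_{m=0}^L(-z)^m\hat e_m(\mathcal X)=\prod_{k=1}^L(1-z\hat\lambda_k),\qquad \operatorname{Re}\hat\lambda_1\ge\dots\ge\operatorname{Re}\hat\lambda_L .
$$
The $\hat\lambda_k$ are complex numbers with sum $\hat e_1(\mathcal X)=U_n$. The appendix shows that $\hat\lambda_k$ estimates $\sigma_k^2$ when $\theta_k$ stays above 1, and that the remaining $\hat\lambda_k$ have modulus at most $b_n\{1+o_P(1)\}$.

### 3.3 The Test Statistic and Its Property

Following Li and Chen (2012), let $\hat S$ be the average of $\frac14\langle\mathcal X_i-\mathcal X_j,\mathcal X_k-\mathcal X_l\rangle^2$ over distinct $i,j,k,l$. Put $\hat b=\hat S^{1/2}/n$. Our statistic is
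$$
\tilde G_n=\frac{U_n-\sum_{k=1}^K\max(\operatorname{Re}\hat\lambda_k,\hat b)}{\sqrt2\,\hat b},\tag{3.1}
$$
with $\tilde G_n=0$ if $\hat b=0$. We reject when $\tilde G_n>z_\alpha$. The maximum replaces a squared singular value that is too small to estimate by the largest value it could have.

All assumptions concern the noise. The constants $\kappa\ge3$ and $C_0$ do not depend on $n$.

**B1.** $E\langle\mathcal E_1,H\rangle^4\le\kappa\{E\langle\mathcal E_1,H\rangle^2\}^2$ for all $H\in\mathbb R^{q\times p}$.

**B2.** $\Sigma=\|\Sigma\|_F\sum_jw_jB_j\otimes A_j$. The sum is finite, $w_j\ge0$, $\sum_jw_j\le C_0$, and $A_j\in\mathbb R^{q\times q}$, $B_j\in\mathbb R^{p\times p}$ have Frobenius norms at most 1.

**B3.** In this representation, $\epsilon_n:=\sum_jw_j(\|A_j\|_2+\|B_j\|_2)\to0$.

*Remark.* In the model $\mathcal E_i=A\mathcal Z_iB$, B1 follows from bounded fourth moments, B2 holds with $C_0=1$, and B3 is the covariance condition of Theorem 2. This asks both Kronecker factors to have no dominant eigenvalue, whereas Theorem 1 asks it only of their product. Theorem 4 treats the weaker condition. B2 and B3 also cover non-separable noise. For example, they hold for every stationary random field with absolutely summable autocorrelations when $p,q\to\infty$, by taking $A_j,B_j$ to be signed shift matrices divided by $\sqrt q,\sqrt p$. No relation between $n$ and $(p,q)$ is imposed.

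**Theorem 3.** *Suppose B1–B3 hold. For every sequence of means with $\delta_n=O(1)$,*
$$
\tilde G_n=G_n-\Delta_n+o_P(1),\qquad \sup_x\big|P(\tilde G_n\le x)-\Phi(x-\delta_n+\Delta_n)\big|\to0 .\tag{3.2}
$$
*Moreover,*
$$
\sup_{\Pi^0\in\mathbb R^{q\times p}}\big|P(\tilde G_n>z_\alpha)-\Phi(\delta_n-\Delta_n-z_\alpha)\big|\to0 .\tag{3.3}
$$

Theorem 3 has three consequences.

1. If $\liminf\theta_K\ge1$, the full conclusion of Theorem 1 holds with no other condition on $\Pi^0$. By Theorem 2(i), the power is maximin and the threshold is exact. For scale, $\theta_1>9$ in all the Gaussian simulation designs of Cui et al. (2024).
2. Since $0\le\Delta_n\le K/\sqrt2$, the asymptotic level holds uniformly over $\Theta_K$, and the test is consistent whenever $\delta_n\to\infty$.
3. Below the threshold, the shift equals the lower bound in Theorem 2(ii), although the test does not use $\Sigma$.

*Remark (computation).* Polarization gives
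$$
\hat e_m(\mathcal X)=\frac1{(n)_{2m}}\sum_{|I|\le2m}(-1)^{|I|}\binom{n-|I|}{2m-|I|}\,e_m\Big(\sum_{i\in I}\mathcal X_i\Big),
$$
where $I$ runs over subsets of the sample. One may first replace the sample by the means of $n_0=\lceil\log_2n\rceil$ blocks of size $\lfloor n/n_0\rfloor$, and take $L=\lfloor\sqrt{n_0}\rfloor$. Block means satisfy B1–B3 with the same constants, and $b_n$ changes by a factor $1+o(1)$. So the limit law and (3.3) are unchanged, and at most $2^{n_0}\le2n$ singular value decompositions are needed.

### 3.4 Pilot Estimators and Dominant Eigenvalues

Sparsity can help below the threshold, and it can be used without risking the level. Let $\hat U,\hat V$ have $K$ orthonormal columns and be independent of the sample. They may, for instance, be sparse singular vectors computed from $o(n)$ held-out observations. Take deterministic $\gamma\ge1$ with $\gamma^4\epsilon_n\to0$; any constant is allowed. Put
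$$
R_1=I_q+(\gamma-1)\hat U\hat U^\top,\qquad R_2=I_p+(\gamma-1)\hat V\hat V^\top .
$$
Let $\pi_n$ be the rejection probability, given $\hat U,\hat V$, of the test (3.1) applied to the matrices $R_1\mathcal X_iR_2$.

**Corollary 1.** *Under B1–B3, uniformly in $\Pi^0,\hat U,\hat V$:*

*(i) $\pi_n\le\alpha+o(1)$ under $H_0$;*

*(ii) $\pi_n\ge\Phi(\delta_n-\Delta_n-z_\alpha)-o(1)$;*

*(iii) $\pi_n\ge\Phi(\delta_n-z_\alpha)-o(1)$ if $\gamma^4\sigma_K^2(\hat U^\top\Pi^0\hat V)\ge b_n$.*

A poor pilot thus does no asymptotic harm, and a good one restores the oracle power.

The last result drops B3. Write $X_\perp=(I-U^0U^{0\top})X(I-V^0V^{0\top})$, and let $\Sigma_\perp$ be the covariance of $\operatorname{vec}(\mathcal E_{1,\perp})$.

**Theorem 4.** *Suppose B1 and B2 hold.*

*(i) If $\delta_n=O(1)$, then $\tilde G_n=O_P(1)$. If $\delta_n\to\infty$, then $\tilde G_n/\delta_n\to1$ in probability.*

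*(ii) If $\|\Sigma\|_2=o(\|\Sigma\|_F)$, $\theta_K\to\infty$, $\delta_n\to\delta$ and $\|\Sigma_\perp\|_F/\|\Sigma\|_F\to\omega$, then $\tilde G_n\overset d\to N(\delta,\omega^2)$.*

Since $\omega\le1$, the test keeps any level $\alpha<1/2$ in case (ii).

## 4 Conclusion

Oracle power in the rank testing problem does not require estimating singular vectors. It can be guaranteed exactly when $n\sigma_K^2$ reaches $\sqrt{\operatorname{tr}(\Sigma^2)}$, and the statistic (3.1) attains it with unknown covariance.

Some questions remain. We keep $K$ fixed and have not studied finite-sample behavior. Below the threshold our test is conservative, and its optimality is proved only among tests with a shifted normal power curve. The least favorable alternatives in Theorem 2 have many small singular values, so other tests may do better against alternatives of small rank.

## Appendix: Proofs

### A.1 Normalization

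Sections A.1–A.4 assume B1 and B2. A *scale* is a deterministic sequence $b\ge b_n$. Working at scale $b$ means dividing the observations by $\sqrt b$. We then write $\Pi$ for the mean, $\theta_k=\sigma_k^2/b$, and $\Gamma=\Sigma/(nb)$ for the covariance of the averaged noise $\bar{\mathcal E}$. We absorb the factor $b_n/b$ into $w_j$ and $\epsilon_n$. Thus
$$
\Gamma=\sum_jw_jB_j\otimes A_j,\qquad\sum_jw_j\le C_0,\qquad\|\Gamma\|_F\le1,\qquad\|\Gamma\|_2\le\epsilon_n .
$$
The scale is *admissible* if $\epsilon_n\to0$ and $\sum_{k>K}\theta_k=O(1)$. The first condition is automatic when $b/b_n\to\infty$. Any scale larger than an admissible one is admissible. Put $\Lambda=\prod_k(1+\theta_k)$.

Define a complex Gaussian matrix $W$ by $\operatorname{vec}W=\Gamma^{1/2}(y+\mathrm iy')/\sqrt2$, where $y,y'$ are independent standard normal vectors. For homogeneous $g$ of degree $r$, let $h_g$ be the symmetric tensor with $g(Y)=\langle h_g,x^{\otimes r}\rangle$ whenever $\operatorname{vec}Y=\Gamma^{1/2}x$.

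**Lemma 1.** *Let $g$ be a real polynomial of degree at most $d\le n$. Then $\hat g(\mathcal X)$ equals the U-statistic of $g(\Pi+\cdot)$ computed from $\mathcal E$, and*
$$
E\hat g(\mathcal E)^2\le\frac{n^d}{(n)_d}E|g(W)|^2 .
$$

*Proof.* The first claim follows by expanding $\tilde g$ multilinearly. For the second, homogeneous parts of different degrees are orthogonal on both sides. In degree $r$, the left side is $\binom nr^{-1}n^r\|h_g\|^2$, while $E|g(W)|^2=r!\|h_g\|^2$. ∎

### A.2 A bound and a factorization

**Lemma 2.** *(i) At any scale, for all $\Pi$ and $|z|<1$,*
$$
E|D(z;\Pi+W)|^2\le\Lambda^2(1-|z|)^{-4C_0}.
$$
*(ii) At an admissible scale, for each fixed $m$,*
$$
\Big\|e_m(\Pi+W)-\sum_{j=0}^me_j(\Pi)e_{m-j}(W)\Big\|_{L^2}=o(\Lambda).
$$

*Proof. Step 1: a dual formula.* For complex $X$, let $\Psi(X)=\det(I+X^\top X)$ and
$$
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \mathcal K(X)=\begin{pmatrix}J\otimes I_q&I_2\otimes X\\-I_2\otimes X^\top&-J\otimes I_p\end{pmatrix}.
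$$
The matrix $\mathcal K(X)$ is skew-symmetric, with Schur complement $-J\otimes(I+X^\top X)$. So its determinant is $\Psi(X)^2$, and its Pfaffian is $\pm\Psi(X)$ with a sign that does not depend on $X$.

Let $Q_j$ be independent $2\times2$ matrices of independent standard complex Gaussian variables. For $x\ge0$ and complex $q\times p$ matrices $M,M'$, put
$$
H=\operatorname{diag}\Big(\sum_j\sqrt{w_j}\,Q_j\otimes A_j,\ -\sum_j\sqrt{w_j}\,\bar Q_j\otimes B_j\Big),\qquad \mathcal H=\sqrt x\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},
$$
and $\mathcal D=\operatorname{diag}(\mathcal K(M),\mathcal K(M'))$. We claim that
$$
E\big[\Psi(M+\sqrt xW)\,\Psi(M'+\sqrt x\bar W)\big]=E\operatorname{Pf}(\mathcal D+\mathcal H).\tag{A.1}
$$

Take anticommuting generators $\eta=(\psi_1,\psi_2,\chi_1,\chi_2)$, where $\psi_\mu$ has length $q$ and $\chi_\mu$ has length $p$, and a second set $\eta'$. The Pfaffian of a skew-symmetric $\mathcal K$ is the top coefficient of $\exp(\frac12\eta^\top\mathcal K\eta)$. So each side of (A.1) is the top coefficient of $\exp\{\frac12\eta^\top\mathcal K(M)\eta+\frac12\eta'^\top\mathcal K(M')\eta'\}$ times a factor. The two factors are
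$$
E\exp\Big\{\sqrt x\sum_\mu\big(\psi_\mu^\top W\chi_\mu+\psi_\mu'^\top\bar W\chi'_\mu\big)\Big\}\qquad\text{and}\qquad E\exp\{\sqrt x\,\eta^\top H\eta'\}.
$$
Products of two generators commute and are nilpotent, so the Gaussian moment generating formula applies. Using $\psi\chi\psi'\chi'=-\psi\psi'\chi\chi'$, both factors equal
$$
\exp\Big\{-x\sum_{j,\mu,\nu}w_j(\psi_\mu^\top A_j\psi'_\nu)(\chi_\mu^\top B_j\chi'_\nu)\Big\}.
$$
This proves (A.1) for any representation $\Gamma=\sum_jw_jB_j\otimes A_j$ with $w_j\ge0$.

Now let $M,M'$ be complex multiples of $\Pi$. A real orthogonal change of basis makes both rectangular diagonal, and preserves $|\operatorname{Pf}|$ and $\|H\|_F$. Each singular value of $M$ or $M'$ then appears in four rows of $\mathcal D$. Every row of $\mathcal D+\mathcal H$ has squared norm $1+s^2+h\le(1+s^2)e^h$. Here $s$ is such a singular value or zero, and $h$ is the squared norm of that row of $\mathcal H$. Hadamard's inequality gives
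$$
|\operatorname{Pf}(\mathcal D+\mathcal H)|\le\det(I+M^*M)\det(I+M'^*M')\exp(x\|H\|_F^2/2).\tag{A.2}
$$

*Step 2: proof of (i).* Take the singular value decomposition of $\sum_jw_j\operatorname{vec}(A_j)\operatorname{vec}(B_j)^\top$, which is the rearrangement of $\Gamma$ of Van Loan and Pitsianis (1993). It gives a new representation of $\Gamma$, with orthonormal families $(A_j)$, $(B_j)$ and weights $w_j'$. These satisfy $w_j'\le\|\Gamma\|_F\le1$, and $\sum_jw_j'\le C_0$ by the triangle inequality for the nuclear norm. For this representation, $\|H\|_F^2=2\sum_jw'_j\|Q_j\|_F^2$.

Write $z=-\zeta^2$ and $x=|z|$. Since $\zeta W$ has the law of $\sqrt xW$, (A.1) and (A.2) with $M=\zeta\Pi$ and $M'=\bar\zeta\Pi$ give
$$
E|D(z;\Pi+W)|^2\le\Lambda^2\prod_j(1-xw_j')^{-4}.
$$
The inequality $1-xw\ge(1-x)^w$ for $w\in[0,1]$ proves (i).

*Step 3: proof of (ii).* Return to the original representation, for which $E\|H\|_F^2\le8C_0$. Each block of $H$ has the form $H_0=\sum_i\zeta_iC_i$, with independent standard complex Gaussian $\zeta_i$ and real $C_i$. Hence
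$$
E\operatorname{tr}\{(H_0H_0^*)^2\}=\Big\|\sum_iC_iC_i^\top\Big\|_F^2+\Big\|\sum_iC_i^\top C_i\Big\|_F^2\le2\Big(\sum_i\|C_i\|_2\|C_i\|_F\Big)^2\le32\epsilon_n^2 .
$$
So $\|\mathcal H\|_F=O_P(1)$ and $\|\mathcal H\|_2=o_P(1)$.

Fix $0<x\le1/(32C_0)$ and let $M,M'\in\{0,\sqrt x\Pi\}$. The skew-symmetric matrix $\mathcal N=\mathcal K(M)-\mathcal K(0)$ anticommutes with the orthogonal matrix $\mathcal K(0)$. Hence $\mathcal K(M)\mathcal K(M)^\top=I+\mathcal N\mathcal N^\top$. It follows that $\|\mathcal K(M)^{-1}\|_2\le1$ and
$$
\|\mathcal K(M)^{-1}-\mathcal K(0)^{-1}\|_F^2=\|\mathcal K(M)^{-1}\mathcal N\|_F^2=4\sum_k\frac{x\theta_k}{1+x\theta_k}=O(1).\tag{A.3}
$$
Let $\rho(M,M')=\operatorname{Pf}(\mathcal D+\mathcal H)/\operatorname{Pf}\mathcal D$. When $\|\mathcal H\|_2<1$,
$$
\rho(M,M')=\exp\Big\{\sum_{l\ge1}\frac{(-1)^{l-1}}{2l}\operatorname{tr}\big[(\mathcal D^{-1}\mathcal H)^l\big]\Big\}.
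$$
The term $l=1$ vanishes by the block structure. The terms $l\ge3$ sum to $O_P(\|\mathcal H\|_2\|\mathcal H\|_F^2)$. The term $l=2$ is $O_P(1)$, and by (A.3) it differs from its value at $M=M'=0$ by $O(\|\mathcal H\|_2\|\mathcal H\|_F)$. Therefore $\rho(M,M')-\rho(0,0)\to0$ in probability.

The variable $\|H\|_F^2$ is a nonnegative combination of $\chi^2_1$ variables, with total weight at most $8C_0$. By (A.2) and Jensen's inequality, $E|\rho|^2\le(1-16C_0x)^{-1/2}\le\sqrt2$. So the convergence also holds in $L^1$. With $M=\sqrt x\Pi$, (A.1) now gives
$$
E\Big|\frac{D(-x;\Pi+W)}{D(-x;\Pi)}-D(-x;W)\Big|^2=E\{\rho(M,M)-\rho(M,0)-\rho(0,M)+\rho(0,0)\}\to0 .
$$
Thus the $L^2$-valued polynomials $\Lambda^{-1}\{D(z;\Pi+W)-D(z;\Pi)D(z;W)\}$ tend to zero on an interval. By (i), they are locally uniformly bounded in the unit disc. Apply Vitali's theorem to their inner products with an arbitrary sequence of unit vectors of $L^2$. It follows that each Taylor coefficient tends to zero in $L^2$, which is (ii). ∎

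Put $f_m=\hat e_m(\mathcal E)$ and $F_n(z)=\sum_{m\le L}(-z)^mf_m$. For $m\le L$ we have $n^{2m}/(n)_{2m}\le(1-2L/n)^{-2m}$, and $L=o(n)$. Combine this with Lemma 1, Lemma 2(i) and Cauchy's estimate. For each $r<1$ and all large $n$,
$$
\|\hat e_m(\mathcal X)\|_{L^2}\le C_r\Lambda r^{-m},\qquad\|f_m\|_{L^2}\le C_rr^{-m}\qquad\text{for all }m\le L\text{ and all }\Pi.\tag{A.4}
$$
At an admissible scale, Lemmas 1 and 2(ii) show that each fixed coefficient of $\Lambda^{-1}\{\hat D-D(\cdot\,;\Pi)F_n\}$ tends to zero in $L^2$. The tail is controlled by (A.4) and $\sum_me_m(\Pi)=\Lambda$. Hence
$$
\sup_{|z|\le r}\Lambda^{-1}|\hat D(z)-D(z;\Pi)F_n(z)|\to0\quad\text{in probability, for every }r<1.\tag{A.5}
$$

### A.3 The noise polynomial

Analytic functions on the unit disc carry the topology of locally uniform convergence.

**Lemma 3.** *(i) If $\|\Gamma\|_2\to0$ and $\|\Gamma\|_F\to\omega$, then $f_1\overset d\to N(0,2\omega^2)$. This part uses only B1.*

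*(ii) At an admissible scale, every subsequence has a further subsequence along which $F_n$ converges in law to a function $F$ that almost surely has no zero in the unit disc.*

*Proof. Step 1: reduction to Gaussian noise.* We follow the invariance argument of Mossel, O'Donnell and Oleszkiewicz (2010). Let $S$ be a sum of multilinear forms, each involving at most $d$ of a family of independent centered matrices satisfying B1. We claim that $ES^4\le C^d(ES^2)^2$ with $C=16\kappa$.

Use induction on the number of matrices. Write $S=S_0+\ell$ with $\ell=\langle\mathcal E_n,S_1\rangle$, where $S_0,S_1$ do not involve $\mathcal E_n$. By B1, Minkowski's inequality and the induction hypothesis, $E\ell^4\le\kappa C^{d-1}(E\ell^2)^2$. Since $ES_0^3\ell=0$ and $4|S_0\ell^3|\le2S_0^2\ell^2+2\ell^4$,
$$
ES^4\le ES_0^4+8(ES_0^4\,E\ell^4)^{1/2}+3E\ell^4\le C^d(ES_0^2+E\ell^2)^2 .
$$
This proves the claim.

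Now let $S$ be a fixed linear combination of $f_1,\dots,f_m$. Its variance is bounded. Replace the $\mathcal E_i$ one at a time by Gaussian matrices with the same covariance. By symmetry and orthogonality, the part $\ell_i$ of $S$ that involves the $i$-th matrix has $E\ell_i^2\le2mES^2/n$. The claim gives $E|\ell_i|^3=O(n^{-3/2})$. The first two conditional moments of $\ell_i$ are unchanged by the replacement. So by Taylor's formula, the characteristic function of $S$ changes by $O(n^{-1/2})$ in total.

We may therefore take $\operatorname{vec}\mathcal E_i=(n\Gamma)^{1/2}y_i$ with standard normal $y_i$. Let $I(h)$ be the multiple Wiener integral of a tensor $h$ with respect to $y=n^{-1/2}\sum_iy_i$. For homogeneous $g$ of degree $r$, $E\{\hat g(\mathcal E)I(h_g)\}=EI(h_g)^2=r!\|h_g\|^2$. Hence
$$
E\{\hat g(\mathcal E)-I(h_g)\}^2=\{n^r/(n)_r-1\}\,r!\|h_g\|^2,
$$
and we may replace $f_m$ by $I(h_{e_m})$. For $m=1$ this is $y^\top\Gamma y-\operatorname{tr}\Gamma$, and Lyapunov's theorem proves (i).

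*Step 2: contractions.* Let $h_k$ be the tensor of the polynomial $\operatorname{tr}\{(X^\top X)^k\}$. It is the symmetrization of the tensor of the multilinear form
$$
\tau(Y_1,\dots,Y_{2k})=\operatorname{tr}(Y_1^\top Y_2\cdots Y_{2k-1}^\top Y_{2k}).
$$
Flatten the latter tensor into a matrix along a nonempty proper subset $\mathcal I$ of its slots. The sum of the fourth powers of its singular values is
$$
E\prod_{u,v\in\{1,2\}}\tau(Y^u_{\mathcal I},Y^v_{\mathcal I^c}),
$$
where the $4k$ matrices $Y_i^u$ are independent and centered, with covariance $\Gamma$.

Each matrix occurs twice in the product. Insert $\Gamma=\sum_jw_jB_j\otimes A_j$ for each of them, and consider the summation index shared by two cyclically adjacent slots. If both slots lie on the same side of the partition, it yields two inner products of $A$'s or of $B$'s, each at most 1 in modulus. Otherwise it yields the trace of a product of four such matrices, possibly transposed. That trace is bounded by the operator norm of any one factor. The second case occurs at least once, so the expectation is at most $C_0^{4k-1}\epsilon_n$.

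The same expansion of $E\tau(Y_1,\dots,Y_{2k})^2$ gives $\|h_k\|^2\le C_0^{2k}$. By averaging, every nontrivial flattening of $h_k$ has operator norm $o(1)$. So the contraction of $h_k$ with $h_l$ along $r\ge1$ slots has norm $o(1)$, unless $r=2k=2l$.

*Step 3: the limit.* Pass to a subsequence along which $(2k)!\|h_k\|^2\to v_k$ for every $k$. A multiple integral of fixed order, with convergent variance and vanishing nontrivial self-contractions, is asymptotically normal (Nualart and Peccati, 2005). Such integrals of different orders converge jointly to independent limits (Peccati and Tudor, 2005). Hence the $I(h_k)$ converge jointly to independent variables $\xi_k\sim N(0,v_k)$.

The product formula expresses a product of two multiple integrals as a sum over partial matchings of their slots (Janson, 1997). By Step 2 and the Cauchy–Schwarz inequality, it reads
$$
I(h_{k_1})\,I\Big(\bigotimes_{j\ge2}h_{k_j}\Big)=I\Big(\bigotimes_{j\ge1}h_{k_j}\Big)+v_{k_1}\sum_{i\ge2:\,k_i=k_1}I\Big(\bigotimes_{j\ne1,i}h_{k_j}\Big)+o_{L^2}(1).
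$$
This is the recursion for Wick products. By induction, the integrals $I(\bigotimes_jh_{k_j})$ converge jointly to the Wick products of the $\xi_{k_j}$. As formal series, $D(z;X)=\exp[-\sum_kz^k\operatorname{tr}\{(X^\top X)^k\}/k]$. So the coefficients of $F_n$ converge jointly in law to those of
$$
F(z)=\exp\Big\{-\sum_{k\ge1}\frac{\xi_kz^k}k-\frac12\sum_{k\ge1}\frac{v_kz^{2k}}{k^2}\Big\}.
$$
The first-order Wick component of the $k$-th coefficient of $F$ is $-\xi_k/k$. Orthogonality, Fatou's lemma and (A.4) give $v_k/k^2\le C_r^2r^{-2k}$ for every $r<1$. Both series therefore converge almost surely in the unit disc, and $F$ has no zero there. Finally, $F_n$ is tight by (A.4) and Montel's theorem. ∎

### A.4 The roots

Let $T(c)=U_n-\sum_{k\le K}\max(\operatorname{Re}\hat\lambda_k,c)$. This function is $K$-Lipschitz in $c$.

**Lemma 4.** *If $b$ is admissible, then in the original units*
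$$
T(b)=\hat e_1(\mathcal E)+\sum_{k>K}\sigma_k^2-\sum_{k\le K}(b-\sigma_k^2)_++o_P(b).
$$

*Proof.* Work at scale $b$. It suffices to argue along subsequences. Assume that $\theta_k\to\theta_k^*\in[0,\infty]$ for each $k$ and that $F_n\to F$ in law. The number $s=\#\{k:\theta_k^*>1\}$ is finite, and $\sum_{k>s}\theta_k=O(1)$. Write
$$
\Lambda^{-1}D(z;\Pi)=c_n\prod_{k\le s}(z-1/\theta_k)\,R_n(z),\qquad R_n(z)=\prod_{k>s}(1-z\theta_k).
$$
Here $|c_n|$ is bounded away from $0$ and $\infty$. By the theorems of Montel and Hurwitz, we may assume that $c_n\to c\ne0$ and $R_n\to R$, where $R$ has no zero in the unit disc.

By (A.5) and Skorokhod's representation, we may suppose that, almost surely, $F_n\to F$ and
$$
\Lambda^{-1}\hat D(z)\to c\prod_{k\le s}(z-1/\theta_k^*)\,R(z)F(z).
$$
Let $\lambda_{(1)},\lambda_{(2)},\dots$ be the $\hat\lambda_k$ in order of decreasing modulus. Hurwitz's theorem gives
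$$
1/\lambda_{(k)}\to1/\theta_k^*\quad(k\le s),\qquad\limsup|\lambda_{(s+1)}|\le1 .\tag{A.6}
$$
The polynomial $\hat D(z)/\{\Lambda\prod_{k\le s}(z-1/\lambda_{(k)})\}$ converges to $cRF$ on a circle that encloses these $s$ zeros. By the maximum principle, it also converges inside the circle. It is a constant multiple of $\prod_{k>s}(1-z\lambda_{(k)})$. Comparing its logarithmic derivative at zero with that of $R_nF_n$ gives
$$
\sum_{k>s}\lambda_{(k)}=\sum_{k>s}\theta_k+f_1+o(1).\tag{A.7}
$$
On the original probability space, (A.6) and (A.7) hold in probability.

Apply (A.6) at the scale $\sigma_k^2/2$, where the $k$-th normalized value equals 2. In the original units this shows that
$$
\lambda_{(k)}/\sigma_k^2\to1\ \text{ in probability whenever the scale }\sigma_k^2/2\text{ is admissible.}\tag{A.8}
$$
Returning to scale $b$, we get $\operatorname{Re}\lambda_{(k)}\to+\infty$ when $\theta_k^*=\infty$. So $\operatorname{Re}\lambda_{(k)}\to\theta_k^*>1$ for all $k\le s$. With probability tending to one, the first $s$ values by real part are then the first $s$ by modulus.

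If $s\le K$, it follows that $T(1)=\operatorname{Re}\sum_{k>s}\lambda_{(k)}-(K-s)+o_P(1)$. If $s>K$, then $\theta_k^*<\infty$ for $K<k\le s$, and $T(1)=\operatorname{Re}\sum_{k>s}\lambda_{(k)}+\sum_{K<k\le s}\theta_k+o_P(1)$. In both cases (A.7) completes the proof. ∎

### A.5 Proofs of Theorems 3 and 4

The kernel of $\hat S$ has mean $\|\Sigma\|_F^2$. Differences of observations satisfy B1. Two applications of B1, with Minkowski's inequality, bound the second moment of the kernel by $\kappa^2\|\Sigma\|_F^4$. So $\operatorname{Var}\hat S\le4\kappa^2\|\Sigma\|_F^4/n$, and $\hat b/b_n\to1$ in probability.

*Proof of Theorem 4(i).* Let $a_n$ satisfy $a_n/b_n\to\infty$ and $\sum_{k>K}\sigma_k^2=O(a_n)$. For fixed $\varepsilon>0$, the scale $\varepsilon a_n$ is admissible. Since $\hat e_1(\mathcal E)=O_P(b_n)$, Lemma 4 and the Lipschitz property give
$$
\Big|T(\hat b)-\sum_{k>K}\sigma_k^2\Big|\le2K\varepsilon a_n+o_P(a_n).
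$$
So the left side is $o_P(a_n)$. If $\delta_n\to\infty$, take $a_n=\sum_{k>K}\sigma_k^2$. If $\delta_n=O(1)$, the ratio $a_n/b_n$ may diverge arbitrarily slowly, and hence $T(\hat b)=O_P(b_n)$. ∎

*Proof of Theorem 3.* If $\delta_n=O(1)$, the scale $b_n$ is admissible by B3. At this scale, Lemma 4 gives
$$
\tilde G_n=f_1/\sqrt2+\delta_n-\Delta_n+o_P(1),
$$
and $f_1/\sqrt2\overset d\to N(0,1)$ by Lemma 3(i). Also,
$$
\sqrt2\,G_n=\sqrt2\,\delta_n+f_1+2\langle\Pi_\perp,\bar{\mathcal E}\rangle-\hat e_1(U^{0\top}\mathcal EV^0).
$$
The last two terms have second moments $O(\|\Gamma\|_2)$ and $O(K^2\|\Gamma\|_2^2)$. This proves (3.2), with Pólya's theorem for uniformity in $x$.

Every sequence of means has a subsequence on which $\delta_n$ is bounded or tends to infinity. In the second case, both terms in (3.3) tend to 1, by Theorem 4(i) and $\Delta_n\le K/\sqrt2$. This proves (3.3). ∎

*Proof of Theorem 4(ii).* Work at scale $b_n$, and write $\Pi=U^0\operatorname{diag}(s_1,\dots,s_K)V^{0\top}+\Pi_\perp$. In bases of singular vectors, every minor of $\Pi+Y$ is affine in each $s_k$. So $e_m(\Pi+Y)$ has degree at most 2 in each $s_k$, and the coefficient of $\prod_ks_k^2$ is $e_{m-K}(\Pi_\perp+Y_\perp)$, read as zero for $m<K$.

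The corresponding coefficient of $\hat D(z)$ is $(-z)^K\hat D_\perp(z)$, where $\hat D_\perp(z)=1-z\hat e_1(\mathcal X_\perp)+\cdots$. Every coefficient of $\hat D$ as a polynomial in $s$ is a fixed linear combination of its values at $s\in\{-1,0,1\}^K$. There $\Lambda=O(1)$, so these coefficients are tight by (A.4). Since each $s_k^2=\theta_k\to\infty$,
$$
\hat D(z)\Big/\prod_{k\le K}\theta_k=(-z)^K\hat D_\perp(z)+o_P(1)
$$
locally uniformly.

Any subsequential limit of $\hat D_\perp$ equals 1 at the origin, so it has no zero in some random disc about the origin. The argument for (A.6) and (A.7), applied in that disc, gives
$$
\lambda_{(K+1)}=O_P(1),\qquad\sum_{k>K}\lambda_{(k)}=\hat e_1(\mathcal X_\perp)+o_P(1).
$$
By (A.8), $\operatorname{Re}\lambda_{(k)}\to\infty$ for $k\le K$. Therefore
$$
\sqrt2\,\tilde G_n=\hat e_1(\mathcal X_\perp)+o_P(1)=\sqrt2\,\delta_n+\hat e_1(\mathcal E_\perp)+o_P(1).
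$$
The matrices $\mathcal E_{i,\perp}$ satisfy B1, so Lemma 3(i) finishes the proof. ∎

### A.6 Proof of Corollary 1

Condition on the pilot. The transformed noise satisfies B1, and its covariance $\Sigma'$ has factors $R_1A_jR_1$ and $R_2B_jR_2$. The matrix $R_1A_jR_1-A_j$ has rank at most $2K$ and operator norm at most $2\gamma^2\|A_j\|_2$. So its Frobenius norm is $O(\gamma^2\|A_j\|_2)$, and likewise for $B_j$. It follows that $\|\Sigma'-\Sigma\|_F=O(\gamma^4\epsilon_n)\|\Sigma\|_F$. After renormalizing the factors, B2 holds with constant $C_0+O(\gamma^4\epsilon_n)$, and the quantity in B3 is $O(\gamma^4\epsilon_n)$.

Hence (3.3) applies along every sequence of pilots, with $b_n$ changed by a factor $1+o(1)$. The map $\Pi^0\mapsto R_1\Pi^0R_2$ preserves rank, which gives (i). It decreases no singular value, which gives (ii). Finally, $\sigma_K(R_1\Pi^0R_2)\ge\gamma^2\sigma_K(\hat U^\top\Pi^0\hat V)$, which gives (iii). ∎

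### A.7 Proof of Theorem 2

By sufficiency, we may take $\phi_n$ to be a randomized test based on $Y=\bar{\mathcal X}/\sqrt{b_n}=\Pi+Z$. After rotations, $Z$ has independent entries with variances $\nu_{il}=\beta_i\beta'_l$. Here $\sum_i\beta_i^2=\sum_l\beta_l'^2=1$, and $\max_i\beta_i$ and $\max_l\beta_l'$ tend to zero. Our priors vanish on rows and columns of zero variance, which we discard.

*Step 1: priors.* Let $u_k$ and $v_k$ have entries $\pm\beta_i$ and $\pm\beta'_l$, with independent uniform signs. Put $S=\sum_{k\le K}\sqrt{t_k}\,u_kv_k^\top$, which lies in $\Theta_K$. Independently, let $S'$ have independent $N(0,\sqrt2\,\delta\nu_{il}^2)$ entries, a prior of the kind used by Ingster and Suslina (2003). Let $P_t$ and $P_{t,\delta}$ be the laws obtained from $\Pi=S$ and $\Pi=S+S'$.

The $u_k$ are unit vectors, and $E(u_k^\top u_j)^2=\sum_i\beta_i^4\to0$ for $k\ne j$. The same holds for the $v_k$. Moreover, $\|S'\|_F^2\to\sqrt2\,\delta$ in probability, and
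$$
E\operatorname{tr}\{(S'^\top S')^2\}=O\Big(\sum_i\beta_i^4+\sum_l\beta_l'^4\Big)\to0 .
$$
So $\|S'\|_2\to0$ and $\langle S,S'\rangle\to0$ in probability. By Weyl's inequality, $(\theta_1,\dots,\theta_K,\delta_n)$ converges in probability to $(t,0)$ and $(t,\delta)$ under the two priors. Each prior thus gives probability tending to one to a set from which every selection has the stated type. It is therefore enough to study $E_t\phi_n$ and $E_{t,\delta}\phi_n$.

*Step 2: contiguity.* Fix $\varepsilon\in(0,1)$ and let $t_k'=\max(t_k,1-\varepsilon)$. We claim that the law of $Y$ under $P_{t'}$ is contiguous to its law under $P_t$. Adding an independent matrix preserves contiguity, so we may change one coordinate at a time. It then suffices to treat $K=1$ and $0\le t<t'<1$.

Let $\mathcal L_t$ be the likelihood ratio of $Y$ against pure noise. We use the sub-Gaussian second moment method, as in Perry et al. (2018). We have $E_0\mathcal L_{t'}^2=E\exp(t'\xi\xi')$, where $\xi=\sum_i\pm\beta_i$ and $\xi'=\sum_l\pm\beta'_l$ are independent and sub-Gaussian with variance proxy 1. So
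$$
E_0\mathcal L_{t'}^2\le E\exp(t'^2\xi^2/2)\le(1-t'^2)^{-1/2},
$$
and $P_{t'}$ is contiguous to $P_0$.

If $t>0$, then in whitened coordinates $\mathcal L_t=\mathsf T_\rho\mathcal L_{t'}$, where $\mathsf T_\rho$ is the Ornstein–Uhlenbeck operator with $\rho^2=t/t'$. Borell's (1982) reverse hypercontractive inequality states that $\|\mathsf T_\rho f\|_{r'}\ge\|f\|_r$ for $f\geq0$, $r'<r<1$ and $\rho^2\le(1-r)/(1-r')$. Take $r>0$ small and $r'=-r$. The Paley–Zygmund inequality bounds $\|\mathcal L_{t'}\|_r$ away from zero. Hence $E_0\mathcal L_t^{-r}=O(1)$, so $P_0$ is contiguous to $P_t$. The claim follows.

*Step 3: equality in the Neyman–Pearson lemma.* Let $\ell_n$ be the likelihood ratio of $P_{t,\delta}$ to $P_t$ for the pair $(S,Y)$. Under $P_t$, put $y_{il}=Z_{il}/\sqrt{\nu_{il}}$ and $a_{il}=\sqrt2\,\delta\nu_{il}$. Then
$$
\log\ell_n=\frac12\sum_{i,l}\Big\{\frac{a_{il}\,y_{il}^2}{1+a_{il}}-\log(1+a_{il})\Big\}=\delta\zeta_n-\frac{\delta^2}2+o_P(1),
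$$
where $\zeta_n=2^{-1/2}\sum_{i,l}\nu_{il}(y_{il}^2-1)\overset d\to N(0,1)$. Also, with $|t|=\sum_kt_k$,
$$
\Xi_n:=\frac{\|Y\|_F^2-\sum_{i,l}\nu_{il}}{\sqrt2}=\zeta_n+\frac{|t|}{\sqrt2}+o_P(1)\qquad\text{under }P_t.\tag{A.9}
$$

Suppose that $\limsup E_t\phi_n\le\Phi(-c)$. Put $k_c=\exp(\delta c-\delta^2/2)$ and $\phi_n^*=1\{\ell_n>k_c\}$. Then $E_t\phi_n^*\to\Phi(-c)$, and $E_{t,\delta}\phi_n^*\to\Phi(\delta-c)$ by Le Cam's third lemma. The identity
$$
E_t\{|\phi_n^*-\phi_n|\,|\ell_n-k_c|\}=E_{t,\delta}(\phi_n^*-\phi_n)-k_cE_t(\phi_n^*-\phi_n)
$$
shows that $\limsup E_{t,\delta}\phi_n\le\Phi(\delta-c)$.

Suppose this bound is attained along a subsequence. Along it, the left side of the identity tends to zero. The limit law of $\ell_n$ is continuous, so $\phi_n-\phi_n^*\to0$ in probability. By (A.9),
$$
\phi_n-1\{\Xi_n>c+|t|/\sqrt2\}\to0\quad\text{in }P_t\text{-probability.}
$$
This difference depends only on $Y$, so by Step 2 it also tends to zero under $P_{t'}$. Applying (A.9) at $t'$ gives
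$$
E_{t'}\phi_n\to\Phi\big\{(|t'|-|t|)/\sqrt2-c\big\}.
$$
The law $P_{t'}$ is a mixture of null laws, so this limit is at most $\alpha$. Letting $\varepsilon\to0$ yields
$$
c\ge z_\alpha+\Delta(t).
$$
Taking $c=z_\alpha$ proves (i), because $\Delta(t)>0$ when $t_K<1$. Taking $c=z_\alpha+d$ proves (ii). ∎
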